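# A Square-Root Law for the Tolerance in Joint Fits of Wilson Coefficients and Linear PDF Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint fits of Parton Distribution Functions (PDFs) and Wilson coefficients define confidence regions by a threshold, or tolerance, on the profiled $\chi^2$. We determine how this threshold must grow with the flexibility of the PDF. We consider Gaussian data with known covariance, and predictions that are affine and of full rank in $m$ free PDF parameters and polynomial of bounded degree in $D$ Wilson coefficients. This includes Deep Inelastic Scattering (DIS) with sum rules. At a fixed confidence level, a tolerance of order $D+\sqrt{mD}$ always gives finite-sample coverage, whatever the number of data points, the correlations or the true parameters. The same order bounds the error of the uncorrected joint fit, measured by the noise-free $\Delta\chi^2$. For $D\le m$, both orders are optimal in the worst case. The main tool is a packing bound for polynomial families of subspaces that does not depend on their dimension. With predictions quadratic in the PDF, or with positivity constraints, a tolerance of order $m$ can be necessary even for $D=1$.

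## 1 Introduction

Searches for new physics in high-energy data depend on PDFs that are partly determined by the same data. A deviation from the Standard Model can therefore be absorbed into the proton, which has motivated joint fits of PDFs and Wilson coefficients of the Standard Model Effective Field Theory (SMEFT) [2, 3].

Zhu, ter Hoeve, Kuusela, Ubiali and Wasserman [1] recently treated this as a semiparametric problem. Their DIS predictions are linear in the spline coefficients of the PDF and quadratic in one Wilson coefficient. With eight splines, they find that both a one-step estimator and the joint maximum likelihood estimator (MLE) are well calibrated. They caution that a more flexible PDF may bias the joint fit. Linear PDF models with tens of parameters are now in use [4], so the issue is a practical one.

In this paper we ask how much harm $m$ PDF parameters can do in such a model. How large must the tolerance be, how far can the joint MLE stray, and could another estimator do better?

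Large tolerances in PDF fits are usually motivated by tensions between data sets [5]. Here the data are consistent and the theory is exact. Quadratic SMEFT terms can invalidate Wilks' theorem even with fixed PDFs [6], and finite-sample versions of that theorem require regularity conditions and restrict the nuisance dimension [7]. The closest results concern Kronecker designs, in which the same nuisance vector is measured several times with different overall factors. These arise with many or weak instrumental variables, where the likelihood ratio can be calibrated by conditioning [8, 9]. They also arise in rank-one matrix estimation, where $D+\sqrt{mD}$ is the critical signal strength [10].

A general Fast-Kernel (FK) table with correlated errors has no such symmetry. Bounds for general families of subspaces are expressed through covering numbers that depend on the family [11]. Bounds based on the dimension of the whole model, as in Ref. [12], cannot give less than order $m+D$.

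We show that no design is worse than the Kronecker one, up to a constant that depends only on the polynomial degree. This upper bound and the packing theorem behind it are, to our knowledge, new. The matching lower bounds adapt the arguments of Refs. [8–10].

Sect. 2 defines the model and Sect. 3 states the upper bounds. Sect. 4 shows that they are attained in an idealised DIS measurement, and Sect. 5 turns to hadronic data and positivity. Sect. 6 concludes. The upper bounds are proved in Appendices A and B.

## 2 PDF Model

### 2.1 Forward Map

Let $c\in\mathcal C\subset\mathbb R^D$ be the Wilson coefficients and $\beta\in\mathbb R^m$ the PDF parameters, with $D,m\ge1$. The scanning range $\mathcal C$ is arbitrary and may be unbounded. The $n$ predictions are

$$\mathbf T(c,\beta)=t(c)+K(c)\beta .$$

We make three assumptions.

- **(A1)** $y\sim\mathcal N(\mathbf T(c_0,\beta_0),\Sigma)$, where $c_0\in\mathcal C$ and $\Sigma$ is known and positive definite.
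- **(A2)** The entries of $t$ and $K$ are real polynomials of total degree at most $d$, where $d\ge1$, and $\beta$ is unrestricted.
- **(A3)** $K(c)$ has rank $m$ for every $c\in\mathcal C$.

The unconstrained model of Ref. [1] has $D=1$, $d=2$, $t=0$ and

$$K(c)=\operatorname{diag}\big(\nu(k_ic)\big)A,\qquad \nu(x)=1+x+x^2,\qquad k_i=Q_i^2/\Lambda^2 .$$

Here $A$ is the FK table contracted with the spline basis. Since $\nu>0$, (A3) holds when $A$ has full column rank. Solving a linear sum rule lowers $m$ by one and produces an offset $t(c)$. Several flavours and non-factorised SMEFT corrections are also allowed.

### 2.2 Profile Likelihood

Multiplying by $\Sigma^{-1/2}$, we may take $y=\mu+\xi$, with $\mu=\mathbf T(c_0,\beta_0)$ and $\xi\sim\mathcal N(0,I_n)$. Let $P_c$ be the orthogonal projector onto the column space of $K(c)$, which is the nuisance tangent space at $c$. Define

$$\chi^2(c)=\min_\beta\|y-\mathbf T(c,\beta)\|^2,\qquad \Delta\chi^2=\chi^2(c_0)-\inf_{c\in\mathcal C}\chi^2(c).$$

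The noise-free profile is

$$L(c)=\|r(c)\|^2,\qquad r(c)=(1-P_c)\big(\mu-t(c)\big).$$

It measures the part of the effect of $c-c_0$ that the PDF cannot absorb. Near $c_0$,

$$L(c)=(c-c_0)^\top I_{\rm eff}\,(c-c_0)+O(\|c-c_0\|^3),$$

where $I_{\rm eff}$ is the efficient information, equal to $\delta^\top\Sigma^{-1}\delta$ in the notation of Ref. [1]. In the classical limit, an efficient estimator $\hat c$ therefore has $L(\hat c)$ of order $D$.

Expanding the square gives

$$\chi^2(c)-\chi^2(c_0)=L(c)+2\langle r(c),\xi\rangle-\xi^\top(P_c-P_{c_0})\xi . \tag{2.1}$$

The last term is the price of a flexible PDF. Changing $c$ rotates the tangent space, so that the PDF fits a different part of the noise.

## 3 Tolerances in the SMEFT

Throughout, $C$ denotes constants that depend only on $d$.

### 3.1 A Universal Tolerance

**Theorem 1.** *Assume (A1)–(A3). There is a constant $C$ with the following properties. For $\alpha\in(0,1)$, put*

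$$D_\alpha=D+\log(1/\alpha),\qquad \Delta_\alpha=C\big(D_\alpha+\sqrt{mD_\alpha}\big).$$

*With probability at least $1-\alpha$,*

$$\big|\chi^2(c)-\chi^2(c_0)-L(c)\big|\le\tfrac12L(c)+\Delta_\alpha\quad\text{for all }c\in\mathcal C. \tag{3.1}$$

*On this event the region $\{c:\chi^2(c)\le\inf\chi^2+\Delta_\alpha\}$ contains $c_0$, and all its points satisfy $L(c)\le4\Delta_\alpha$. Moreover, every measurable minimiser $\hat c$ of $\chi^2$ satisfies*

$$\mathbb E\,L(\hat c)\le C\big(D+\sqrt{mD}\big).$$

**Remark 1.** The statement is global, so it accounts for secondary minima. It needs no preliminary estimate and no identifiability. Neither $n$ nor the conditioning of $K$ or $\Sigma$ enters.

**Remark 2.** At an interior joint MLE all scores vanish, so the one-step correction is zero there. Theorem 1 concerns this uncorrected fit.

### 3.2 Packing of Tangent Spaces

Each quadratic form in Eq. (2.1) has standard deviation at most $2\sqrt m$. The difficulty is the supremum over $c$. The projector $P_c$ is a rational function whose degree grows with $m$, and it can vary arbitrarily fast. Counting distinct projectors through this degree loses a logarithmic factor. The next result shows that the number of substantially different tangent spaces does not grow with $m$ at all.

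**Theorem 2.** *Let $K(z)$ be a complex $n\times m$ matrix of polynomials of degree at most $d$ in $z\in\mathbb C^D$, with $d\ge1$, and let $0<\delta<1$. Let $K$ have rank $m$ at $c_1,\dots,c_N$. Suppose that for all $i\ne j$ the principal angles $\theta_1,\dots,\theta_m$ between the column spaces of $K(c_i)$ and $K(c_j)$ satisfy*

$$\frac1m\sum_{a=1}^m\sin^2\frac{\theta_a}{2}>\delta .$$

*Then $N\le(d/\delta)^D$.*

For two projectors of rank $m$ we have $\|P-P'\|_F^2=2\sum_a\sin^2\theta_a\le8\sum_a\sin^2(\theta_a/2)$. Hence, for $0<s\le2m$,

$$\|P_{c_i}-P_{c_j}\|_F^2>s\ \text{ for all }i\ne j\quad\Longrightarrow\quad N\le(8dm/s)^D. \tag{3.2}$$

**Remark 3.** For $K(z)=(1,z)^\top$, Theorem 2 is the usual volume bound in $\mathbb{CP}^D$. In general it is an analogue, for non-commuting projectors, of Haussler's packing bound for set systems [13]. The proof counts jets, as in the theory of Seshadri constants [14]. Related volume bounds for analytic subvarieties appear in Ref. [15].

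### 3.3 Dependence on the Design

A given experiment may be far from the worst case. Put

$$\sigma=\sup_{c,c'\in\mathcal C}\|P_c-P_{c'}\|_F,\qquad \ell=D\log(e+em/D),\qquad \ell_\alpha=\ell+\log(1/\alpha).$$

**Proposition 3.** *Assume (A1)–(A3).*

1. *Eq. (3.1) holds with probability at least $1-\alpha$ for $\Delta_\alpha=C(\sigma\sqrt{\ell_\alpha}+\ell_\alpha)$.*
2. *If $\|P_c-P_{c_0}\|_F^2\le\omega L(c)$ on $\mathcal C$, it holds with the same probability for $\Delta_\alpha=C(1+\omega)\ell_\alpha$.*
3. *If $L$ vanishes identically, as it does for $t=0$ and $\beta_0=0$, then $\mathbb E\,\Delta\chi^2\ge\sigma/26$.*

**Remark 4.** In the model of Ref. [1], suppose that $\Sigma$ is diagonal and that all ratios $\nu(k_ic)/\nu(k_ic')$ lie within $\epsilon$ of one. Then every $\sin\theta_a\le\epsilon$, so $\sigma\le\epsilon\sqrt{2m}$. Part 2 describes strong signals, for which the tolerance is within a logarithmic factor of the Wilks order.

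## 4 Application: A Two-Bin DIS Measurement

### 4.1 Set-Up

Let $D\le m$, $b=\lfloor m/D\rfloor$, $\Sigma=I$ and $\mathcal C=[-\tfrac18,\tfrac18]^D$. Form $D$ blocks $\beta_a\in\mathbb R^b$ of PDF parameters. Block $a$ is measured in two $Q^2$ bins, with predictions $\nu(c_a)\beta_a$ and $\nu(2c_a)\beta_a$. Each leftover parameter is measured once. These points are fitted exactly and play no further role.

For $D=1$ this is the model of Ref. [1] with scaling violations neglected. Assumptions (A1)–(A3) hold with $d=2$, and $D\sqrt b\ge\sqrt{mD/2}$.

Write

$$(\nu(x),\nu(2x))=\rho(x)\,(\cos\phi(x),\sin\phi(x)).$$

Then $\phi(0)=\pi/4$ and $\phi'(0)=1/2$. Fix $\vartheta\in(0,\pi/4)$ such that $\phi$ takes every value in $[\pi/4-\vartheta,\pi/4+\vartheta]$ on $[-\tfrac18,\tfrac18]$. With $\gamma_a=\rho(c_{0,a})\beta_{0,a}$,

$$L(c)=\sum_a\|\gamma_a\|^2\sin^2\big(\phi(c_a)-\phi(c_{0,a})\big).$$

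At $c_0=0$, the matrix $I_{\rm eff}$ is diagonal with entries $\|\gamma_a\|^2/4$.

### 4.2 Results

**Theorem 4.** *In this design the following hold.*

1. *For each $\epsilon>0$ there is $\kappa>0$, depending only on $\epsilon$, such that $\Pr(\Delta\chi^2\ge\kappa\sqrt{mD})\ge1-\epsilon$ whenever $c_0=0$ and $\|\gamma_a\|^2\le\sqrt b$ for all $a$.*
2. *There is an absolute $\kappa_0>0$ such that every estimator satisfies $\sup_{c_0,\beta_0}\mathbb E\,L(\hat c)\ge\kappa_0\sqrt{mD}$.*

**Remark 5.** A tolerance of smaller order than $\sqrt{mD}$ thus has coverage tending to zero. This can happen while the efficient information on every coefficient diverges like $\sqrt{m/D}$. Part 2 applies to one-step estimators as well.

*Proof.* (1) Rotate the two data vectors of a block by $\pi/4$. This gives independent vectors $X\sim\mathcal N(\gamma_a,I_b)$ and $Y\sim\mathcal N(0,I_b)$. At $\phi(c_a)=\pi/4+\psi$ the block contributes $\|Y\cos\psi-X\sin\psi\|^2$ to $\chi^2$. The gain relative to $\psi=0$ is

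$$U\sin^2\psi+2W\sin\psi\cos\psi,\qquad U=\|Y\|^2-\|X\|^2,\quad W=\langle X,Y\rangle .$$

Let $0<\eta<1/e$. Since $\mathbb EU^2\le9b$, we have $|U|\le3\sqrt{b/\eta}$ except with probability at most $\eta$. Next, $W$ has the law of $\|X\|g$ for an independent standard normal $g$. Also

$$\Pr(\|X\|^2\le\eta b)\le\Pr(\chi_b^2\le\eta b)\le\sqrt{e\eta},\qquad \Pr(|g|\le\sqrt\eta)\le\sqrt\eta .$$

So $|W|\ge\eta\sqrt b$ except with probability at most $3\sqrt\eta$.

Fix $\psi_\eta\in(0,\vartheta]$ with $3\tan\psi_\eta\le\eta^{3/2}$, and take $\psi=\operatorname{sign}(W)\psi_\eta$. Except with probability at most $4\sqrt\eta$, the gain is at least $\eta\sqrt b\,\sin\psi_\eta\cos\psi_\eta$. By Markov's inequality, at least half of the blocks achieve this gain with probability at least $1-8\sqrt\eta$. Take $\psi=0$ in the other blocks, and choose $\eta$ with $8\sqrt\eta\le\epsilon$.

(2) Put $\lambda=\sqrt b/2$. Independently in each block, draw $\phi(c_{0,a})=\phi_\pm:=\pi/4\pm\vartheta$ with equal probabilities, and give $\gamma_a$ independent symmetric entries $\pm\sqrt{\lambda/b}$.

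Let $Q_\pm$ be the two resulting laws of the block's data. Each has $\chi^2$-divergence $\cosh(\lambda/b)^b-1\le e^{1/8}-1$ from pure noise. Their total variation distance is therefore at most $(e^{1/8}-1)^{1/2}<1/2$. For every $\phi$,

$$\sin^2(\phi-\phi_+)+\sin^2(\phi-\phi_-)\ge2\sin^2\vartheta .$$

The remaining data are independent of this block. Each block thus contributes at least $\tfrac12\lambda\sin^2\vartheta$ to the Bayes risk. Summing over blocks proves the claim. ∎

## 5 Application: Hadronic Data and Positivity

The cancellation behind Theorem 1 is $\operatorname{tr}(P_c-P_{c_0})=0$: a linear PDF model absorbs the same amount of noise on average at every $c$. Nonlinear models need not do so.

**Proposition 5.** *Assume (A1). Let $\mathbf T(c,\beta)$ be a polynomial of total degree at most four, fitted over any set that contains the true parameters. Then, for an absolute constant $C$,*

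$$\Pr\big(\Delta\chi^2\le C(m+D_\alpha)\big)\ge1-\alpha .$$

*There are factorised models with $D=1$ in which $\Delta\chi^2\ge\kappa m$, for a fixed $\kappa>0$, with probability tending to one as $m\to\infty$ through even values. They can be taken quadratic in $\beta$, or linear in $\beta$ with $\beta\ge0$.*

*Proof.* We have $\chi^2(c_0)\le\|\xi\|^2$ and $\|\xi-v\|^2\ge\|\xi\|^2-\langle v/\|v\|,\xi\rangle^2$. Thus $\Delta\chi^2\le\sup\langle v/\|v\|,\xi\rangle^2$, taken over nonzero $v=\mathbf T(c,\beta)-\mu$. The tensors $v^{\otimes k}$ span at most $\binom{4k+m+D}{m+D}\le2^{4k+m+D}$ dimensions. Apply Lemma B.1 with $k=\lceil m+D_\alpha\rceil$, followed by Markov's inequality.

For the examples, take $\Sigma=I$ and $m/2$ blocks with parameters $(u,w)$ and predictions

$$\big(\nu(c)(u^2+w^2),\ \nu(2c)(u^2-w^2)\big).$$

Let $c_0=0$, and give all blocks the same fixed true parameters. The predictions of a block fill a wedge of half-angle $\phi(c)$. The wedge with half-angle $\pi/4+\vartheta$ strictly contains the true one. Moving to the corresponding $c$ therefore gives independent, identically distributed, nonnegative gains in $\chi^2$, with positive mean. The law of large numbers gives the claim. Replacing $u^2,w^2$ by $u,w\ge0$ gives the linear example. ∎

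## 6 Discussion and Conclusion

Under (A1)–(A3), the worst-case cost of $m\ge D$ PDF parameters is of order $\sqrt{mD}$, both for the tolerance and for the error measured by $L$. This is a factor $\sqrt{m/D}$ above the Wilks order, and the same factor below a count of all fitted parameters. The uncorrected joint fit attains the optimal worst-case order, and no bias correction can improve that order.

We have not optimised the constants, so the results give scaling laws and not numerical thresholds. We also do not claim that the FK tables of Ref. [1] approach the worst case. The computable quantity $\sigma$ indicates how close a given design comes. For hadronic data, it remains open whether a modified likelihood can restore the square-root law.

## A Proof of the Packing Bound

*Proof of Theorem 2.* We may assume $N\ge2$.

**Step 1: a perturbation.** Append to $K(z)$ the $D+1$ blocks of rows $\epsilon I_m,\epsilon z_1I_m,\dots,\epsilon z_DI_m$. For small $\epsilon>0$, the finitely many strict inequalities in the hypothesis persist. The $m\times m$ minors of the new matrix include a nonzero multiple of every monomial of degree at most $m$. We keep the notation $K$ and $n$.

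Let $V_i$ be the column space of $K(c_i)$ and $P_i$ its projector. Choose $\delta'>\delta$ for which the hypothesis still holds.

**Step 2: spaces of jets.** Let $\Omega(z)\in\mathcal H=\bigwedge^m\mathbb C^n$ be the exterior product of the columns of $K(z)$. For an integer $p$, the map $\Omega^{\otimes p}$ is a polynomial of degree at most $dmp$. Its coefficients span a space $W\subset\mathcal H^{\otimes p}$ with

$$\dim W\le\binom{dmp+D}{D}.$$

Put $h=\lfloor\delta mp\rfloor$. Let $W_i\subset W$ be spanned by the partial derivatives of $\Omega^{\otimes p}$ at $c_i$ of order at most $h$.

These derivatives are linearly independent. Indeed, the coordinates of $\Omega^{\otimes p}$ include nonzero multiples of all monomials of degree at most $mp$. No nonzero combination of derivatives of order at most $h\le mp$, taken at one point, annihilates all of these. Hence

$$\dim W_i=\binom{h+D}{D}.$$

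**Step 3: counting excitations.** Define a Hermitian operator on $\mathcal H$ by

$$\mathcal N_i(v_1\wedge\dots\wedge v_m)=\sum_a v_1\wedge\dots\wedge(1-P_i)v_a\wedge\dots\wedge v_m .$$

It counts the factors lying in $V_i^\perp$. Let $\mathcal N_i^{(p)}$ be the sum of its copies on the $p$ factors of $\mathcal H^{\otimes p}$.

By the Leibniz rule, each term in a derivative of order at most $h$ leaves at least $mp-h$ columns undifferentiated. These columns lie in $V_i$. So $W_i$ is contained in the spectral subspace on which $\mathcal N_i^{(p)}\le h$.

The least eigenvalue of $\mathcal N_i+\mathcal N_j$ is the sum of the $m$ least eigenvalues of $2-P_i-P_j$. These are $1-\cos\theta_a=2\sin^2(\theta_a/2)$. Thus

$$\mathcal N_i+\mathcal N_j\ge2\delta'm\qquad(i\ne j).$$

**Step 4: near-orthogonality.** As $\lambda\downarrow0$, it follows that

$$\|e^{-\lambda\mathcal N_i}e^{-\lambda\mathcal N_j}\|\le1-2\lambda\delta'm+O(\lambda^2).$$

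We can therefore fix $\lambda>0$ and $\varrho<1$, independent of $p$, such that $e^{2\lambda\delta m}\|e^{-\lambda\mathcal N_i}e^{-\lambda\mathcal N_j}\|\le\varrho$ for all $i\ne j$. For unit vectors $x\in W_i$ and $x'\in W_j$,

$$|\langle x,x'\rangle|=\Big|\Big\langle e^{\lambda\mathcal N_i^{(p)}}x,\ \big(e^{-\lambda\mathcal N_i}e^{-\lambda\mathcal N_j}\big)^{\otimes p}e^{\lambda\mathcal N_j^{(p)}}x'\Big\rangle\Big|\le e^{2\lambda h}\|e^{-\lambda\mathcal N_i}e^{-\lambda\mathcal N_j}\|^p\le\varrho^p .$$

**Step 5: dimension count.** For $x_i\in W_i$ we obtain

$$\Big\|\sum_ix_i\Big\|^2\ge\big(1-(N-1)\varrho^p\big)\sum_i\|x_i\|^2 .$$

The sum of the spaces $W_i$ is therefore direct for large $p$, and

$$N\binom{h+D}{D}\le\binom{dmp+D}{D}.$$

Letting $p\to\infty$ gives $N\le(d/\delta)^D$. ∎

## B Validity of the Tolerance

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for $q\ge1$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$. We use three published facts.

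- **(F1) Multihomogeneous Bézout bound** [16]. Consider $m+D$ polynomial equations on $\mathbb C^D\times\mathbb C^m$, each of degree at most $2d$ in the first group of variables and at most one in the second. They have at most $(2d)^D\binom{m+D}{D}$ isolated solutions.
- **(F2) Chardin's bound** [17]. On an irreducible complex affine variety $X$ of dimension $D$, the polynomials of degree at most $k$ span a space of dimension at most $\deg X\cdot\binom{k+D}{D}$.
- **(F3) Hanson–Wright inequality** [18]. For symmetric $B$ and $k\ge1$,
$$\|\xi^\top B\xi-\operatorname{tr}B\|_k\le C\big(\sqrt k\,\|B\|_F+k\|B\|_{\rm op}\big).$$

### B.1 Linear Terms

The first lemma is a form of Barvinok's tensor-power argument [19].

**Lemma B.1.** *Let $S$ lie in the centred ball of radius $R$ in $\mathbb R^n$. Let $k\ge1$ be an integer, and suppose that $\{v^{\otimes k}:v\in S\}$ spans at most $h$ dimensions. Then*

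$$\Big\|\sup_{v\in S}|\langle v,g\rangle|\Big\|_k\le h^{1/k}R\sqrt k .$$

*Proof.* We may take $S$ closed. Choose $v_i\in S$ whose tensor powers form a basis of the span with maximal volume. By Cramer's rule, every $v\in S$ has $v^{\otimes k}=\sum_i\lambda_iv_i^{\otimes k}$ with $|\lambda_i|\le1$. Hence $|\langle v,g\rangle|^k\le\sum_i|\langle v_i,g\rangle|^k$. Each summand has expectation at most $(R\sqrt k)^k$. ∎

Call a set a *residual cone* if it has the form

$$\big\{\lambda\big(M(1-P_c)\eta(c)+v_0\big):c\in\mathcal C,\ \lambda\in\mathbb R\big\}.$$

Here $M$ is a fixed matrix, $v_0$ is a fixed vector, and $\eta$ is a vector of polynomials of degree at most $d$.

**Lemma B.2.** *If $S$ lies in the centred ball of radius $R$ and is covered by $N$ residual cones, then*

$$\Big\|\sup_{v\in S}|\langle v,g\rangle|\Big\|_q\le CR\sqrt{q+\ell+\log N}.$$

*Proof.* Consider one cone. The formula $P_c=K(K^\top K)^{-1}K^\top$ extends $P_c$ to the complex set $O=\{\det K^\top K\ne0\}$, which contains $\mathcal C$. Let $X$ be the Zariski closure of the graph of $c\mapsto(1-P_c)\eta(c)$ over $O$. It is irreducible of dimension $D$.

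A generic affine subspace of codimension $D$ meets $X$ in $\deg X$ points, all on the graph. These give distinct isolated solutions $(c,\beta)$ of the system formed by

$$K(c)^\top\big(\eta(c)-K(c)\beta\big)=0$$

and $D$ affine equations in $(c,\eta(c)-K(c)\beta)$. By (F1),

$$\deg X\le(2d)^D\binom{m+D}{D}\le(2d)^De^{\ell}.$$

Up to the scalar $\lambda^k$, the coordinates of the $k$-th tensor power of a point of the cone are polynomials of degree at most $k$ on $X$. By (F2), Lemma B.1 applies to $S$ with

$$h=N(2d)^De^{\ell}\,2^{k+D}.$$

Take $k=\lceil q+\ell+\log N\rceil$. Since $D\le\ell$, we have $h^{1/k}\le C$, and the claim follows because $q\le k$. ∎

### B.2 Quadratic Terms

The next proof uses the decoupling and self-bounding scheme of Krahmer, Mendelson and Rauhut [20]. Lemma B.2 takes the place of their chaining functional.

**Lemma B.3.** *Let $\pi:\mathcal C\to\mathcal C$ take at most $N$ values. Put $A_c=P_c-P_{\pi(c)}$, and suppose that $\|A_c\|_F^2\le s$ for all $c$. Then*

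$$\Big\|\sup_c|\xi^\top A_c\xi|\Big\|_q\le C\big(\sqrt{sk}+k\big),\qquad k=q+\ell+\log N .$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and realise $g,g'$ as $(\xi\pm\xi')/\sqrt2$. For symmetric $B$,

$$\xi^\top B\xi-\operatorname{tr}B=\mathbb E\big[2g^\top Bg'\mid\xi\big].$$

By Jensen's inequality, any bounded family of symmetric matrices satisfies

$$\Big\|\sup_B|\xi^\top B\xi-\operatorname{tr}B|\Big\|_q\le2\Big\|\sup_B|g^\top Bg'|\Big\|_q. \tag{B.1}$$

Set $R=\sup_c\|A_cg'\|$, so that $R\le\|g'\|$, and write $P'=P_{\pi(c)}$. For fixed $g'$, the vectors

$$A_cg'=(1-P')g'-(1-P_c)g'$$

are covered by $N$ residual cones. Since $\operatorname{tr}A_c=0$, Eq. (B.1) and Lemma B.2, applied conditionally on $g'$, give

$$\Big\|\sup_c|\xi^\top A_c\xi|\Big\|_q\le C\sqrt k\,\|R\|_q. \tag{B.2}$$

To bound $R$, use the identity

$$A_c^2=(1-P')P_c(1-P')+P'(1-P_c)P'.$$

Applied to $g'$, the two terms give orthogonal vectors. Each therefore has norm at most $\|A_c^2g'\|\le R$. As $c$ varies, each is covered by $N$ residual cones, with $\eta=(1-P')g'$ and $\eta=P'g'$ respectively.

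Now $R^2$ has the law of $\sup_c\xi^\top A_c^2\xi$, and $\operatorname{tr}A_c^2\le s$. Applying Eq. (B.1) and Lemma B.2 to the family $A_c^2$ yields

$$\|R^2\|_q\le s+C\sqrt k\,\|R\|_q\le s+C\sqrt k\,\|R^2\|_q^{1/2}.$$

Hence $\|R\|_q\le\|R^2\|_q^{1/2}\le\sqrt s+C\sqrt k$. Substituting in Eq. (B.2) completes the proof. ∎

### B.3 Proof of Theorem 1

Define

$$G=\sup_{c:\,r(c)\ne0}\frac{|\langle r(c),\xi\rangle|}{\|r(c)\|},\qquad Z=\sup_c\big|\xi^\top(P_c-P_{c_0})\xi\big|,$$

with an empty supremum equal to zero. By Eq. (2.1) and $2G\sqrt L\le L/2+2G^2$,

$$\big|\chi^2(c)-\chi^2(c_0)-L(c)\big|\le\tfrac12L(c)+\tau,\qquad \tau=2G^2+Z. \tag{B.3}$$

The vectors $r(c)/\|r(c)\|$ lie in one residual cone. Lemma B.2 therefore gives

$$\|G^2\|_q\le C(q+\ell). \tag{B.4}$$

To bound $Z$, put $E=D+q$. Let $J\ge0$ be the least integer with $2^J\ge m/E$, and let $s_j=2^{1-j}m$. Take $\mathcal S_0=\{c_0\}$. For $1\le j\le J$, let $\mathcal S_j\subset\mathcal C$ be a maximal set whose projectors have pairwise squared Frobenius distances greater than $s_j$.

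By Eq. (3.2), $|\mathcal S_j|\le(4d\,2^j)^D$. For each $j\ge0$, every $P_c$ lies within squared distance $s_j$ of a projector indexed by $\mathcal S_j$.

Link each $c$ to such a point of $\mathcal S_J$, and each point of $\mathcal S_j$ to such a point of $\mathcal S_{j-1}$. Then $P_c-P_{c_0}$ is the sum of the projector differences along its links.

At level $j$ there are $|\mathcal S_j|$ differences. Each is traceless, with operator norm at most one and squared Frobenius norm at most $s_{j-1}$. Apply (F3) with $k=q+\log|\mathcal S_j|\le CEj$, noting that $|\mathcal S_j|^{1/k}\le e$. The maximum of the corresponding quadratic forms has $L^q$ norm at most

$$C\big(\sqrt{mE\,j\,2^{-j}}+Ej\big).$$

For the links from $\mathcal C$ to $\mathcal S_J$, use Lemma B.3 with $s_J\le2E$. The function $x\mapsto x\log(e+em/x)$ is increasing, so

$$\ell\le E\log(e+em/E)\le CE(J+1).$$

These links therefore contribute at most $CE(J+1)$. Summing over all levels,

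$$\|Z\|_q\le C\big(\sqrt{mE}+E(J+1)^2\big)\le C\big(\sqrt{mE}+E\big),$$

where we used $(J+1)^2\le C2^{J/2}$ and $2^J\le\max(1,2m/E)$.

Since $\log(1+x)\le\sqrt x$, we have $\ell\le D+\sqrt{mD}$. Together with Eq. (B.4), this gives

$$\|\tau\|_q\le C\big(E+\sqrt{mE}\big).$$

Take $q=1+\log(1/\alpha)$. Markov's inequality gives $\Pr(\tau>e\|\tau\|_q)\le\alpha$, which proves Eq. (3.1).

On that event, $\chi^2(c)\ge\chi^2(c_0)+L(c)/2-\Delta_\alpha$ for all $c$. Both claims about the region follow. Finally, Eq. (B.3) gives $L(\hat c)\le2\tau$ for any minimiser, and the choice $q=1$ bounds its expectation. ∎

### B.4 Proof of Proposition 3

(1) Apply Lemma B.3 with $\pi\equiv c_0$ and $s=\sigma^2$. Then use Eqs. (B.3) and (B.4) and Markov's inequality as above.

(2) Put $x=B(1+\omega)\ell_\alpha$, with $B\ge1$ to be chosen, and let $\mathcal C_j=\{c\in\mathcal C:L(c)\le2^jx\}$ for $j\ge0$. Apply Lemma B.3 on $\mathcal C_j$ with $\pi\equiv c_0$, $s=\omega2^jx$ and $q=\log(1/\alpha)+j+2$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ we have, for all $j$,

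$$\sup_{c\in\mathcal C_j}\big|\xi^\top(P_c-P_{c_0})\xi\big|\le C\Big(\sqrt{\omega2^jx\,(j+1)\ell_\alpha}+(j+1)\ell_\alpha\Big)\le2^jx/8 .$$

The last step uses $j+1\le2^j$ and holds when $B$ is large in terms of $d$. Taking the least $j$ with $c\in\mathcal C_j$ bounds the quadratic term in Eq. (2.1) by $L(c)/4+x/8$.

The linear term is at most $L(c)/4+4G^2$. By Eq. (B.4), $G^2\le C\ell_\alpha$ with probability at least $1-\alpha/2$. This proves the claim.

(3) If $L\equiv0$, then for each $c$ we have $\Delta\chi^2\ge\max(X,0)$, where $X=\xi^\top(P_c-P_{c_0})\xi$. This variable is centred, with

$$\|X\|_2=\sqrt2\,\|P_c-P_{c_0}\|_F,\qquad \|X\|_4\le3\|X\|_2,$$

the second bound being Gaussian hypercontractivity. Hölder's inequality gives $\|X\|_1\ge\|X\|_2/9$, so $\mathbb E\max(X,0)\ge\|X\|_2/18$. By the triangle inequality, $\sup_c\|P_c-P_{c_0}\|_F\ge\sigma/2$. Hence $\mathbb E\,\Delta\chi^2\ge\sqrt2\,\sigma/36\ge\sigma/26$. ∎
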